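# The rank of approximate solutions to the graph coloring semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest rank of an $\epsilon$-optimal solution to the semidefinite relaxation of graph coloring. For graphs with at most $n$ vertices and maximum degree at most $\Delta$, we show that the worst-case rank is $\Theta(\epsilon^{-2}\log(1+\epsilon\Delta))$. This holds for $\epsilon$ below and $\Delta$ above absolute constants, provided $(\Delta/\epsilon)^9\le n\le(2+\epsilon\Delta)^{1/\epsilon}$. The upper limit on $n$ is unnecessary when $\Delta\le1/\epsilon$. The lower bound is attained by graphs of vector chromatic number 3.

For MAXCUT, rank $O(1/\epsilon)$ is known to suffice on every graph. For coloring, it suffices at bounded degree, but rank $\Omega(\epsilon^{-2})$ is needed at degree $1/\epsilon$, and rank $\Omega(\epsilon^{-2}\log n)$ is needed at unrestricted degree when $n\ge\epsilon^{-27}$. Consequently, no method that assembles its solution from low-rank iterates can keep the $\epsilon^{-1}$ rate of Iyengar, Phillips and Stein while reducing both the rank of the iterates and the dependence on $n$ to $n^{o(1)}$.

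## 1 Introduction

Many approximation algorithms begin by solving a semidefinite program (SDP) that assigns a vector to each vertex of a graph. The standard examples are the MAXCUT algorithm of Goemans and Williamson [7] and the coloring algorithm of Karger, Motwani and Sudan [12]. The dimension of the vectors, which is the rank of the SDP solution, determines the cost of storing and rounding them. It also bounds from below the number of iterations of any method that adds one rank-one matrix at a time.

The *coloring SDP* of a graph $G=(V,E)$ is

$$\zeta(G)=\max\{\zeta:\ x_{ii}\le1\ (i\in V),\quad x_{ij}\le-\zeta\ (ij\in E),\quad \mathbf X\succeq\mathbf 0\}. \tag{1}$$

The vector chromatic number of $G$ is $1+1/\zeta(G)$. A feasible solution is *$\epsilon$-optimal* if its value is at least $\zeta(G)-\epsilon$.

Klein and Lu [13] approximate the MAXCUT and coloring SDPs with one extreme eigenvalue computation per iteration. Their iteration counts grow as $\epsilon^{-2}$ and $\epsilon^{-4}$, respectively. Iyengar, Phillips and Stein [10] solve both programs by a single method in $O(\epsilon^{-1}n\log n)$ iterations, each of which computes a full matrix exponential.

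One would like to keep this rate, remove the factor $n$, and replace the exponential by a low-rank sketch. For MAXCUT, rank is no obstacle, since relative error $\epsilon$ is always attainable in rank $O(1/\epsilon)$ [6]. We show that coloring behaves differently.

Let $r(n,\Delta,\epsilon)$ be the least $d$ such that (1) has an $\epsilon$-optimal solution of rank at most $d$ for every graph with at most $n$ vertices and maximum degree at most $\Delta$. Our results are the following.

(a) For every $n$, we have $r(n,\Delta,\epsilon)=O(\Delta/\epsilon)$. The bound holds even for relative error, whatever the vector chromatic number.

(b) We have $r(n,\Delta,\epsilon)=O(\epsilon^{-2}\log(1+\epsilon\Delta)+\epsilon^{-1}\log n)$. Both (a) and (b) come from dimension reduction theorems that apply to arbitrary unit vectors and preserve the inner products along the edges of a graph.

(c) For small $\epsilon$ and $\Delta$ at least a constant, there is a graph with maximum degree at most $\Delta$, at most $(\Delta/\epsilon)^9$ vertices and vector chromatic number 3 on which every $\epsilon$-optimal solution has rank $\Omega(\epsilon^{-2}\log(1+\epsilon\Delta))$. For $n\ge(\Delta/\epsilon)^9$, this matches the upper bounds whenever $\Delta\le1/\epsilon$ or $n\le(2+\epsilon\Delta)^{1/\epsilon}$.

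(d) For small $\epsilon$ and $n\ge\epsilon^{-27}$, a method that outputs a rescaled sum of $T$ positive semidefinite iterates of rank $\rho$ needs $\rho T=\Omega(\epsilon^{-2}\log n)$ on some graph with at most $n$ vertices.

The earlier general upper bounds known to us are $O(\sqrt{n+|E|})$ for exact solutions, due to Barvinok [2] and Pataki [18], and $O(\epsilon^{-2}\log n)$, from the Johnson–Lindenstrauss lemma [11]. Ranks of exact solutions are studied further in [16] for coloring and in [4] for MAXCUT. Schechtman and Shraibman [19] showed that preserving a sparse set of *distances* to small relative error can be as hard as preserving all of them. Results (a) and (b) show that sparsity does help for inner products of unit vectors.

The closest lower bounds are those of Larsen and Nelson [14] and Alon and Klartag [1]. Preserving all inner products among $n\ge\epsilon^{-2}$ unit vectors can require dimension $\Omega(\epsilon^{-2}\log(2+\epsilon^2n))$. These bounds prescribe a separate value for each pair, whereas (1) imposes the same inequality on every edge. They also do not give the correct dependence on the degree. A clique of degree $\Delta$ always fits in dimension $\Delta+1$, while (c) gives $\Omega(\Delta^2)$ at $\epsilon=1/\Delta$.

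Several ideas in the proofs come from earlier work. The proof of (a) extends the random second-order perturbation used for diagonal constraints by Mei, Misiakiewicz, Montanari and Oliveira [15]. The correction step in (b) is related to the bipartite embedding of [1]. In (c), the sparse test vectors and the volume argument follow [14], and the replacement of vertices by expanders follows Papadimitriou and Yannakakis [17].

Section 2 collects notation and standard facts. Sections 3 and 4 prove the upper bounds. Section 5 builds graphs that force prescribed inner products, and Section 6 reduces their degree. Section 7 proves the lower bound, and Section 8 applies it to iterative methods. Appendix A contains a Gaussian estimate.

## 2 Notation and definitions

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. All constants in $O(\cdot)$ are absolute. Graphs are simple and have at least one edge, so $0<\zeta(G)\le1$. We write $N[i]$ for the set consisting of $i$ and its neighbors.

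We identify a solution of (1) of rank at most $d$ with a family of vectors $\mathbf u_i$ in the unit ball of $\mathbf R^d$. Raising the diagonal of $\mathbf X$ to 1 shows that there is always an optimal solution consisting of unit vectors.

The Gaussian width of a compact set $T$ is $w(T)=\mathbf E\max_{\mathbf y\in T}\langle\mathbf g,\mathbf y\rangle$, where $\mathbf g$ is a standard Gaussian vector. We use four standard facts.

* **(F1)** An $L$-Lipschitz function of $\mathbf g$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ [5].
* **(F2)** Let $T$ be a compact subset of the unit sphere, and let $\boldsymbol\Gamma$ have $k$ rows and independent standard Gaussian entries. With probability at least $1-e^{-t^2/2}$, we have $\min_{\mathbf y\in T}\|\boldsymbol\Gamma\mathbf y\|\ge\sqrt{k-1}-w(T)-t$ [8].
* **(F3)** Every finite set carries a graph of degree $O(1)$, an expander, with the following property. If vectors on its vertices satisfy $\|\mathbf u_x-\mathbf u_y\|^2\le\epsilon$ on every edge, then their average squared distance from their mean is $O(\epsilon)$ [9].
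* **(F4)** In a $d$-dimensional normed space, a ball of radius $R$ is covered by at most $(1+2R/\eta)^d$ balls of radius $\eta$.

## 3 Low-rank solutions for graphs of small degree

When the dimension is much larger than the degree, a vector can move in almost every direction without changing its inner products with its neighbors to first order. We use such moves to pull a low-dimensional configuration toward a given one.

**Theorem 1** *Let $G$ have maximum degree at most $\Delta$, let $\mathbf v_i$ ($i\in V$) be unit vectors, and let $0<\epsilon<1$. If $d\ge(\Delta+1)(1+1/\epsilon)$, there are unit vectors $\mathbf u_i\in\mathbf R^d$ such that, on every edge $ij$, the number $\langle\mathbf u_i,\mathbf u_j\rangle$ lies between $(1-\epsilon)\langle\mathbf v_i,\mathbf v_j\rangle$ and $\langle\mathbf v_i,\mathbf v_j\rangle$. In particular, (1) has a solution of rank at most $d$ and value at least $(1-\epsilon)\zeta(G)$.*

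**Proof:** Let $I_{ij}$ be the closed interval in the statement. Choose unit vectors $\mathbf u_i\in\mathbf R^d$ minimizing

$$\Phi=\sum_{ij\in E}(y_{ij}-\pi_{ij})^2,$$

where $y_{ij}=\langle\mathbf u_i,\mathbf u_j\rangle$ and $\pi_{ij}$ is the point of $I_{ij}$ nearest to $y_{ij}$. Each summand is a continuously differentiable function of $y_{ij}$, with derivative $2(y_{ij}-\pi_{ij})$. We show that $\Phi=0$.

Put $s=\Delta+1$. For each $i$, let $\mathbf P_i$ be an orthogonal projection of rank $d-s$ that annihilates $\mathbf u_j$ for all $j\in N[i]$. Since $d-2s\le\mathbf{Tr}(\mathbf P_i\mathbf P_j)\le d-s$, we have

$$\theta_{ij}:=\frac{\mathbf{Tr}(\mathbf P_i\mathbf P_j)}{d-s}\in[1-\epsilon,1].$$

Take independent standard Gaussian vectors $\mathbf g,\mathbf g'$, and set

$$\boldsymbol\delta_i=\frac{\langle\mathbf g',\mathbf v_i\rangle}{\sqrt{d-s}}\,\mathbf P_i\mathbf g .$$

Then $\mathbf E\|\boldsymbol\delta_i\|^2=1$ and $\mathbf E\langle\boldsymbol\delta_i,\boldsymbol\delta_j\rangle=\theta_{ij}\langle\mathbf v_i,\mathbf v_j\rangle\in I_{ij}$.

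For $t\ge0$, replace $\mathbf u_i$ by the unit vector $(\mathbf u_i+\sqrt t\,\boldsymbol\delta_i)/\sqrt{1+t\|\boldsymbol\delta_i\|^2}$. The cross terms vanish on every edge, so $y_{ij}$ becomes $y_{ij}+tz_{ij}+o(t)$, where

$$z_{ij}=\langle\boldsymbol\delta_i,\boldsymbol\delta_j\rangle-\tfrac12y_{ij}\big(\|\boldsymbol\delta_i\|^2+\|\boldsymbol\delta_j\|^2\big).$$

By minimality, $\sum_{ij\in E}(y_{ij}-\pi_{ij})z_{ij}\ge0$ for every choice of $\mathbf g,\mathbf g'$. Taking expectations gives

$$0\le\sum_{ij\in E}(y_{ij}-\pi_{ij})\big(\theta_{ij}\langle\mathbf v_i,\mathbf v_j\rangle-y_{ij}\big)\le-\Phi .$$

The last step uses $(y_{ij}-\pi_{ij})(a-\pi_{ij})\le0$ for all $a\in I_{ij}$. Hence $\Phi=0$. ■

The proof uses only local minimality, so every local minimum of $\Phi$ is a zero.

## 4 Repairing a random projection

For larger degrees we start from a random projection whose dimension is too small to preserve every edge. Each vertex then corrects its own edges by moving a distance $O(\sqrt\epsilon)$. The corrections at the two ends of an edge interact only through their inner product, which is $O(\epsilon)$.

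The following known estimate (see Bellec [3]) is the source of the factor $\log(1+\epsilon\Delta)$. Appendix A gives a proof.

**Lemma 1** *Let $K$ be the convex hull of $\pm\mathbf w_1,\dots,\pm\mathbf w_m$, where $\|\mathbf w_j\|\le1$. For $0<\epsilon\le1$, the set $\{\mathbf y\in K:\|\mathbf y\|\le\sqrt\epsilon\}$ has Gaussian width $O(\sqrt{\log(1+\epsilon m)})$.*

**Lemma 2** *Let $\mathbf v,\mathbf v_1,\dots,\mathbf v_m$ be unit vectors, let $0<\epsilon\le1/4$, and let $d\ge C\epsilon^{-2}\log(1+\epsilon m)$. Let $\mathbf R$ have $d$ rows and independent $N(0,1/d)$ entries. With probability at least $1-4e^{-c\epsilon d}$, there is $\mathbf z\in\mathbf R^d$ with*

$$\|\mathbf z-\mathbf R\mathbf v\|\le7\sqrt\epsilon,\qquad |\langle\mathbf z,\mathbf R\mathbf v_j\rangle-\langle\mathbf v,\mathbf v_j\rangle|\le2\epsilon\quad(j=1,\dots,m).$$

**Proof:** Put $\mathbf w_j=\mathbf v_j-\langle\mathbf v,\mathbf v_j\rangle\mathbf v$, and define $K$ as in Lemma 1. For $C$ large, the width in that lemma is at most $\epsilon\sqrt d/4$, and $d\ge9$.

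Write $\mathbf R\mathbf v=\rho\mathbf e$, with $\rho>0$ and $\|\mathbf e\|=1$. The restriction of $\mathbf R$ to $\mathbf v^\perp$ is independent of $\mathbf R\mathbf v$. Conditionally on $\mathbf R\mathbf v$, we may therefore write

$$\mathbf R\mathbf y=\frac{\langle\mathbf g,\mathbf y\rangle}{\sqrt d}\,\mathbf e+\mathbf R'\mathbf y\qquad(\mathbf y\perp\mathbf v).$$

Here $\mathbf g$ is standard Gaussian, and $\mathbf R':\mathbf v^\perp\to\mathbf e^\perp$ has independent $N(0,1/d)$ entries in orthonormal bases. Consider three events.

(i) $|\rho-1|\le\sqrt\epsilon$. By concentration of the Gaussian norm, this fails with probability at most $2e^{-c\epsilon d}$.

(ii) $\langle\mathbf g,\mathbf y\rangle\le\epsilon\sqrt d$ for all $\mathbf y\in K$ with $\|\mathbf y\|\le\sqrt\epsilon$. By (F1) with $L=\sqrt\epsilon$, this fails with probability at most $e^{-c\epsilon d}$.

(iii) $\|\mathbf R'\mathbf y\|\ge\|\mathbf y\|/2$ for all $\mathbf y\in K$ with $\|\mathbf y\|=\sqrt\epsilon$. After normalization these vectors, if there are any, form a set of width at most $\sqrt{\epsilon d}/4\le\sqrt d/8$. By (F2) with $t=\sqrt d/4$, the event fails with probability at most $e^{-d/32}$.

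Suppose all three hold. We claim that

$$\langle\mathbf g,\mathbf y\rangle/\sqrt d\le\epsilon+2\sqrt\epsilon\,\|\mathbf R'\mathbf y\|\qquad(\mathbf y\in K). \tag{2}$$

For $\|\mathbf y\|\le\sqrt\epsilon$ this follows from (ii). Otherwise, scale $\mathbf y$ down to length $\sqrt\epsilon$, which keeps it in $K$. Then (ii) and (iii) give $\langle\mathbf g,\mathbf y\rangle/\sqrt d\le\sqrt\epsilon\|\mathbf y\|\le2\sqrt\epsilon\|\mathbf R'\mathbf y\|$.

By (2) and the minimax theorem,

$$\min_{\boldsymbol\delta\perp\mathbf e,\ \|\boldsymbol\delta\|\le2\sqrt\epsilon}\ \max_{\mathbf y\in K}\ \langle\mathbf e+\boldsymbol\delta,\mathbf R\mathbf y\rangle=\max_{\mathbf y\in K}\Big(\frac{\langle\mathbf g,\mathbf y\rangle}{\sqrt d}-2\sqrt\epsilon\,\|\mathbf R'\mathbf y\|\Big)\le\epsilon .$$

Take a minimizing $\boldsymbol\delta$, and put $\mathbf z=(\mathbf e+\boldsymbol\delta)/\rho$. Then $\langle\mathbf z,\mathbf R\mathbf v\rangle=1$. Since $K=-K$ and $\rho\ge1/2$, we also have $|\langle\mathbf z,\mathbf R\mathbf w_j\rangle|\le2\epsilon$. These two facts give the bound on the inner products. Finally, $\|\mathbf z-\mathbf R\mathbf v\|\le|\rho^{-1}-\rho|+\|\boldsymbol\delta\|/\rho\le7\sqrt\epsilon$. ■

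**Theorem 2** *Let $G$ have $n$ vertices and maximum degree at most $\Delta$, let $\mathbf v_i$ ($i\in V$) be unit vectors, and let $0<\epsilon<1$. For some*

$$d=O\big(\epsilon^{-2}\log(1+\epsilon\Delta)+\epsilon^{-1}\log n\big),$$

*there are unit vectors $\mathbf u_i\in\mathbf R^d$ with $|\langle\mathbf u_i,\mathbf u_j\rangle-\langle\mathbf v_i,\mathbf v_j\rangle|\le\epsilon$ on every edge. In particular, (1) has an $\epsilon$-optimal solution of rank at most $d$.*

**Proof:** It suffices to obtain error $O(\epsilon)$ for small $\epsilon$. Use one matrix $\mathbf R$ for all vertices, and apply Lemma 2 to $\mathbf v_i$ and the vectors $\mathbf v_j$, $j\in N[i]$. For $d$ as stated, a union bound shows that all $n$ applications succeed with probability at least $1/2$.

Let $\mathbf z_i$ be the resulting vectors, and put $\mathbf a_i=\mathbf R\mathbf v_i$ and $\mathbf u_i=(\mathbf a_i+\mathbf z_i)/2$. Then

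$$\langle\mathbf u_i,\mathbf u_j\rangle=\tfrac12\langle\mathbf z_i,\mathbf a_j\rangle+\tfrac12\langle\mathbf a_i,\mathbf z_j\rangle+\tfrac14\langle\mathbf z_i-\mathbf a_i,\mathbf z_j-\mathbf a_j\rangle .$$

For $j\in N[i]$, this is within $15\epsilon$ of $\langle\mathbf v_i,\mathbf v_j\rangle$. The case $j=i$ shows that normalizing the $\mathbf u_i$ adds only $O(\epsilon)$ to the error. ■

## 5 Encoding inner products in the coloring SDP

We now turn to the lower bound. The first step is to make an unweighted graph distinguish two nearby inner products, $-\frac12+\tau$ and $-\frac12-\tau$.

A *pattern* is a graph whose edges are divided into *ties* and *tests*. Each test $ij$ has a sign $\sigma_{ij}\in\{\pm1\}$. A *$\tau$-realization* of the pattern is a family of vectors $\mathbf m_i$ such that

* $\|\mathbf m_i\|^2=1-\tau$ for all $i$,
* $\mathbf m_i=\mathbf m_j$ on every tie, and
* $\langle\mathbf m_i,\mathbf m_j\rangle=-\frac12+\sigma_{ij}\tau$ on every test.

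**Lemma 3** *Let $\tau=3\cdot4^{-\ell-1}$ for an integer $\ell\ge1$. Consider a pattern with a $\tau$-realization, at least one test, maximum degree $\Delta'$, and $M$ vertices and edges in total. There is a graph $G$ with $O(M\ell)$ vertices, maximum degree $O(\Delta')$ and $\zeta(G)=1/2$ that has the following property. For $0<\epsilon\le\tau$, every $\epsilon$-optimal solution for $G$ in $\mathbf R^d$ yields vectors $\widehat{\mathbf m}_i$ in the unit ball of $\mathbf R^d$ with*

$$\begin{aligned}\|\widehat{\mathbf m}_i-\widehat{\mathbf m}_j\|^2&\le24\epsilon&&\text{on ties},\\ \big|\langle\widehat{\mathbf m}_i,\widehat{\mathbf m}_j\rangle+\tfrac12-\sigma_{ij}\tau\big|&\le C\sqrt{\tau\epsilon}&&\text{on tests}.\end{aligned} \tag{3}$$

**Proof:** Each vertex $x$ of $G$ is created together with a unit *model vector* $\mathbf v_x$. Distinct vertices may have equal model vectors. A vector is *fresh* if it is orthogonal to all vectors used so far.

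Edges are added only as triangles whose three model vectors sum to zero. The model vectors therefore have inner product $-1/2$ on every edge. A triangle forces $\zeta(G)\le1/2$, so $\zeta(G)=1/2$.

Let $(\mathbf u_x)$ be an $\epsilon$-optimal solution. For a triangle $xyz$, expanding $\|\mathbf u_x+\mathbf u_y+\mathbf u_z\|^2\ge0$ gives

$$\|\mathbf u_x+\mathbf u_y+\mathbf u_z\|^2\le6\epsilon,\qquad\|\mathbf u_x\|^2\ge1-6\epsilon,\qquad\big|\langle\mathbf u_x,\mathbf u_y\rangle+\tfrac12\big|\le2\epsilon. \tag{4}$$

A *chord* is an ordered pair $(x,x')$ of vertices, not necessarily adjacent. Its *model difference* is $\mathbf h=\mathbf v_x-\mathbf v_{x'}$, and its *actual difference* is $\mathbf u_x-\mathbf u_{x'}$. Its *midpoint* $(\mathbf v_x+\mathbf v_{x'})/2$ is orthogonal to $\mathbf h$ and has squared length $R^2=1-\|\mathbf h\|^2/4$. Conversely, any vector with these two properties is the midpoint of a chord that we may create. We use three gadgets.

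*Links.* Let $(x,x')$ and $(y,y')$ be disjoint chords with the same model difference $\mathbf h$, where $\|\mathbf h\|^2\le2$. We force their actual differences to agree up to $O(\sqrt\epsilon)$. Let $\mathbf a$ and $\mathbf b$ be their midpoints, and put $\kappa=1/(2R^2)-1\in[-\frac12,0]$.

Suppose first that $\langle\mathbf a,\mathbf b\rangle=\kappa R^2$, so that $\|\mathbf a+\mathbf b\|=1$. Add a vertex $z$ with model vector $-\mathbf a-\mathbf b$, and add the triangles $xy'z$ and $x'yz$. Subtracting the two triangle sums and using (4) shows that the actual differences are within $2\sqrt{6\epsilon}$ of each other.

If instead $\mathbf a\perp\mathbf b$, create a chord with model difference $\mathbf h$ and midpoint

$$\kappa(\mathbf a+\mathbf b)+R\sqrt{1-2\kappa^2}\,\mathbf f,$$

where $\mathbf f$ is a fresh unit vector. The first case connects it to both given chords. In general, create a chord with model difference $\mathbf h$ and a fresh midpoint, and apply the orthogonal case twice. We call the resulting gadget, which has constant size, a *link*.

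*Halving.* Let $(x,x')$ have midpoint $\mathbf a$ and model difference $\mathbf h$, where $\|\mathbf h\|^2\le3$. Choose a fresh $\mathbf k$ with $\|\mathbf k\|=\|\mathbf h\|/2$, and then a fresh $\mathbf f$ with $\|\mathbf f\|^2=1-\|\mathbf h\|^2/8$. Create a vertex $z$ and four vertices $y_{\alpha\beta}$, for $\alpha,\beta\in\{\pm\}$, with the unit model vectors

$$\mathbf v_z=\mathbf a+\mathbf k,\qquad\mathbf v_{y_{\alpha\beta}}=\mathbf f+\alpha\,\mathbf h/4+\beta\,\mathbf k/2 .$$

Add three links:

* $(x,z)$ to $(y_{+-},y_{-+})$, with model difference $\mathbf h/2-\mathbf k$;
* $(z,x')$ to $(y_{++},y_{--})$, with model difference $\mathbf h/2+\mathbf k$;
* $(y_{++},y_{-+})$ to $(y_{+-},y_{--})$, with model difference $\mathbf h/2$.

All three differences have squared length at most $3/2$. The first two links give

$$\mathbf u_x-\mathbf u_{x'}=(\mathbf u_{y_{++}}-\mathbf u_{y_{-+}})+(\mathbf u_{y_{+-}}-\mathbf u_{y_{--}})+O(\sqrt\epsilon),$$

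where the error is measured in norm. By the third link, the *output chord* $(y_{++},y_{-+})$ has actual difference $\frac12(\mathbf u_x-\mathbf u_{x'})+O(\sqrt\epsilon)$. Its model difference is $\mathbf h/2$.

*Rulers.* Fix a unit vector $\mathbf e$ orthogonal to all the $\mathbf m_i$. Create a triangle with model vectors $\pm\frac{\sqrt3}2\mathbf e+\frac12\mathbf f$ and $-\mathbf f$, where $\mathbf f$ is a fresh unit vector. One of its sides has model difference $\sqrt3\,\mathbf e$. By (4), the actual difference $\mathbf r$ of that side satisfies $\|\mathbf r\|^2=3+O(\epsilon)$.

Apply the halving gadget $\ell$ times in succession. The last chord has model difference $2^{-\ell}\sqrt3\,\mathbf e=2\sqrt\tau\,\mathbf e$. Each step halves the previous error, so its actual difference is $2^{-\ell}\mathbf r+O(\sqrt\epsilon)$, with a constant independent of $\ell$. This *ruler* has $O(\ell)$ vertices and bounded degree.

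*The graph.* For each vertex $i$ of the pattern, create $i^+$ and $i^-$ with model vectors $\mathbf m_i\pm\sqrt\tau\,\mathbf e$. Define

$$\widehat{\mathbf m}_i=\tfrac12(\mathbf u_{i^+}+\mathbf u_{i^-}),\qquad\widehat{\mathbf h}_i=\mathbf u_{i^+}-\mathbf u_{i^-}.$$

For each tie $ij$ and each sign $\alpha$, the vertices $i^\alpha$ and $j^\alpha$ have the same model vector. Add two new vertices that form a triangle with each of them. By (4), $\|\mathbf u_{i^\alpha}-\mathbf u_{j^\alpha}\|\le2\sqrt{6\epsilon}$, which gives the first line of (3).

For each test $ij$, build a new ruler, and link its last chord to both $(i^+,i^-)$ and $(j^+,j^-)$. Since $\epsilon\le\tau$, this forces

$$\tfrac14\langle\widehat{\mathbf h}_i,\widehat{\mathbf h}_j\rangle=\tau+O(\sqrt{\tau\epsilon}). \tag{5}$$

The model vectors of $i^\alpha$ and $j^\beta$ have inner product $-\frac12+(\sigma_{ij}+\alpha\beta)\tau$. We may thus complete each of the two pairs with $\alpha\beta=-\sigma_{ij}$ to a triangle by adding a new vertex. Averaging the last inequality of (4) over these two pairs gives

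$$\big|\langle\widehat{\mathbf m}_i,\widehat{\mathbf m}_j\rangle-\tfrac14\sigma_{ij}\langle\widehat{\mathbf h}_i,\widehat{\mathbf h}_j\rangle+\tfrac12\big|\le2\epsilon .$$

Together with (5), this proves the second line of (3).

Each edge of the pattern contributes $O(\ell)$ new vertices of bounded degree. It adds $O(1)$ to the degrees of the four vertices $i^\pm,j^\pm$. ■

## 6 Reducing the degree

We want to test every entry of a $Q\times D$ sign matrix, where $D$ may be as large as $c\Delta/\epsilon$. To keep the degree small, we replace each row and each column by a *cloud* of tied copies and distribute the tests among them.

A copy may lie at distance about $\sqrt\epsilon$ from the mean of its cloud, which can be far more than $\tau$. We therefore distribute the tests so that these deviations largely cancel.

**Lemma 4** *Let $q\le D\le Q$ be powers of two with $D\ge2$, and let $(\sigma_{pi})$ be a $Q\times D$ sign matrix. There is a pattern of maximum degree $q+O(1)$, with $O(D^2Q^2)$ vertices and edges, that has the following properties.*

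*(i) Its vertices are partitioned into one cloud for each row $p$ and one for each column $i$. Ties lie inside clouds. Each test joins the cloud of a row $p$ to the cloud of a column $i$, and has sign $\sigma_{pi}$.*

*(ii) Suppose that vectors $\widehat{\mathbf m}_x$ in the unit ball satisfy (3), with $\epsilon\le\tau$. Let $\mathbf a_p$ and $\mathbf b_i$ be their means over the row and column clouds. Then there are numbers $\xi_{pi}\ge0$ with*

$$\big|\langle\mathbf a_p,\mathbf b_i\rangle+\tfrac12-\sigma_{pi}\tau\big|\le C\sqrt{\tau\epsilon}+\xi_{pi},\qquad\frac1{QD}\sum_{p,i}\xi_{pi}^2\le\frac{C\epsilon}q. \tag{6}$$

**Proof:** Index the columns by the field $\mathbf F_D$ and the rows by $\mathbf F_Q$. Fix additive subgroups $U\subseteq\mathbf F_D$ and $W\subseteq\mathbf F_Q$, both of size $q$. Let $\alpha$ and $\beta$ range over the nonzero elements of $\mathbf F_D$ and $\mathbf F_Q$, respectively.

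The cloud of row $p$ consists of the tuples $(p,\alpha,\beta,A)$, where $A$ is a coset of $\alpha U$. The cloud of column $i$ consists of the tuples $(i,\alpha,\beta,B)$, where $B$ is a coset of $\beta W$. All clouds are taken to be disjoint. On each cloud, place an expander of ties as in (F3). For each $(p,i,\alpha,\beta)$, add a test between

$$(p,\alpha,\beta,i+\alpha U)\quad\text{and}\quad(i,\alpha,\beta,p+\beta W).$$

Every vertex lies in exactly $q$ tests. This gives (i) and the bounds on size and degree.

For a function $F$ on the cloud of row $p$, let $F_i$ be its average over the copies whose coset contains $i$. These are exactly the copies tested against column $i$. We claim that if $F$ has mean zero, then

$$\frac1D\sum_i|F_i|^2\le\frac1q\,\mathbf E_x|F(x)|^2, \tag{7}$$

where $x$ is uniform in the cloud.

To see this, let $\mathcal T$ map a function on $\mathbf F_D$ to the function on the cloud obtained by averaging over cosets. With respect to the uniform probability measures, $F_i=(\mathcal T^*F)(i)$, and

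$$(\mathcal T^*\mathcal Tf)(i)=\mathbf E_\alpha\mathbf E_{u\in U}f(i+\alpha u).$$

The additive characters diagonalize $\mathcal T^*\mathcal T$. If $\chi$ is nontrivial, then $\chi(\alpha\,\cdot)$ ranges uniformly over the $D-1$ nontrivial characters. Exactly $D/q-1$ of these are trivial on $U$. The eigenvalue of $\chi$ is therefore $(D/q-1)/(D-1)\le1/q$. Both $\mathcal T$ and $\mathcal T^*$ preserve means, so (7) follows. It extends coordinatewise to vector-valued $F$, and the same argument applies to column clouds.

Let $\boldsymbol\delta_x$ be the difference between $\widehat{\mathbf m}_x$ and the mean of its cloud. By (F3), $\mathbf E_x\|\boldsymbol\delta_x\|^2=O(\epsilon)$ in every cloud. Since $\|\boldsymbol\delta_x\|\le2$, we also have $\mathbf E_x\|\boldsymbol\delta_x\|^4=O(\epsilon)$.

Consider the tests between row $p$ and column $i$. Let $\boldsymbol\delta_{pi}$ and $\nu_{pi}$ be the averages of $\boldsymbol\delta_x$ and $\|\boldsymbol\delta_x\|^2$ over their row endpoints. Define $\boldsymbol\delta'_{pi}$ and $\nu'_{pi}$ likewise for the column endpoints. Averaging (3) over these tests gives

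$$\big|\langle\mathbf a_p,\mathbf b_i\rangle+\tfrac12-\sigma_{pi}\tau\big|\le C\sqrt{\tau\epsilon}+\|\boldsymbol\delta_{pi}\|+\|\boldsymbol\delta'_{pi}\|+\tfrac12(\nu_{pi}+\nu'_{pi}).$$

Let $\nu_p$ and $\nu'_i$ be the averages of $\|\boldsymbol\delta_x\|^2$ over the two whole clouds. They are $O(\epsilon)$, so they can be absorbed into $C\sqrt{\tau\epsilon}$. Put

$$\xi_{pi}=\|\boldsymbol\delta_{pi}\|+\|\boldsymbol\delta'_{pi}\|+|\nu_{pi}-\nu_p|+|\nu'_{pi}-\nu'_i| .$$

Apply (7) in each cloud to $\boldsymbol\delta_x$, and to $\|\boldsymbol\delta_x\|^2$ minus its mean. Each of the four terms of $\xi_{pi}$ then has mean square $O(\epsilon/q)$. ■

## 7 The lower bound

The errors in (6) have one part that is small in every coordinate and one part that is small in mean square. The next lemma shows that a low-dimensional subspace approximates few sparse vectors, even when both kinds of error are allowed.

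Let $D=sb$, with integers $s\ge1$ and $b\ge2$, and divide the $D$ coordinates into $s$ blocks of size $b$. A *transversal* is a set $S$ containing one coordinate from each block, and $\mathbf 1_S$ is its indicator vector. Define the symmetric convex body

$$\mathcal K=\{\mathbf y+\mathbf y':\ \|\mathbf y\|_\infty\le1,\ \|\mathbf y'\|\le\sqrt s\}\subseteq\mathbf R^D .$$

A subspace $Z$ *captures* $S$ if $\mathbf 1_S\in Z+\frac1{16}\mathcal K$.

**Lemma 5** *A subspace of dimension at most $k$ captures a uniformly random transversal with probability at most $65^kb^{-s/4}$.*

**Proof:** For each captured $S$, choose $\mathbf z_S\in Z$ with $\mathbf 1_S-\mathbf z_S\in\frac1{16}\mathcal K$. Since $\mathbf 1_S\in\mathcal K$, we have $\mathbf z_S\in Z\cap2\mathcal K$. By (F4), this set is covered by at most $65^k$ translates of $\frac1{16}\mathcal K$.

If $\mathbf z_S$ and $\mathbf z_{S'}$ lie in the same translate, then $\mathbf 1_S-\mathbf 1_{S'}\in\frac14\mathcal K$. Write this vector as $\mathbf y+\mathbf y'$, with $\|\mathbf y\|_\infty\le1/4$ and $\|\mathbf y'\|^2\le s/16$. Each coordinate in the symmetric difference of $S$ and $S'$ contributes at least $1/4$ to $\|\mathbf y'\|^2$. Hence $S$ and $S'$ differ in at most $s/8$ blocks.

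For fixed $S$, the number of such $S'$ is at most $2^{H(1/8)s}b^{s/8}\le b^{3s/4}$. Here $H$ is the binary entropy, and $H(1/8)<5/8$. There are $b^s$ transversals in all. ■

**Theorem 3** *There are absolute constants $c,\epsilon_0,\Delta_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $\Delta\ge\Delta_0$, there is a graph $G$ with maximum degree at most $\Delta$, at most $(\Delta/\epsilon)^9$ vertices and $\zeta(G)=1/2$, for which every $\epsilon$-optimal solution of (1) has rank at least*

$$c\,\epsilon^{-2}\log(1+\epsilon\Delta).$$

**Proof:** *Parameters.* We fix a large constant $\Delta_0$ and a small constant $\gamma$, and then take $\epsilon_0$ sufficiently small. Define, in order,

* $q$, the largest power of two that is at most $\Delta/\Delta_0$;
* $D$, the largest power of two that is at most $\gamma q/\epsilon$;
* $s$, the largest power of two that is at most $\min\{D/2,\gamma/\epsilon^2\}$;
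* $b=D/s$ and $Q=D^3$;
* $\tau=3\cdot4^{-\ell-1}$, with $\ell$ chosen so that $1/(32\sqrt s)<\tau\le1/(8\sqrt s)$.

For small $\epsilon_0$, we have $D\ge q$, and both $s$ and $D$ exceed any prescribed constant. Moreover,

$$\frac\epsilon\tau\le32\sqrt\gamma\le1,\qquad\frac{\epsilon D}{q\tau^2}\le1024\,\gamma s. \tag{8}$$

Let $d$ be the largest integer with $65^{d+1}\le b^{s/4}/16$. Then $cs\log b\le d\le D$.

If $D/2\le\gamma/\epsilon^2$, then $s=D/2=\Omega(\Delta/\epsilon)$. Otherwise, $s=\Theta(\epsilon^{-2})$ and $b\ge\max\{2,c\epsilon\Delta\}$. In both cases $d=\Omega(\epsilon^{-2}\log(1+\epsilon\Delta))$. It remains to construct a graph with no $\epsilon$-optimal solution in $\mathbf R^d$.

*The sign matrix.* By (F4), the unit ball of $\mathbf R^d$ has a $\tau/16$-net of size at most $(1025\sqrt D)^d$. Each $D$-tuple $(\widetilde{\mathbf b}_i)$ of net points defines a subspace

$$Z=\big\{(\langle\mathbf a,\widetilde{\mathbf b}_i\rangle+t)_{i=1}^D:\ \mathbf a\in\mathbf R^d,\ t\in\mathbf R\big\} \tag{9}$$

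of dimension at most $d+1$. The number of tuples is at most $(1025\sqrt D)^{D^2}<2^Q$.

Choose independent random transversals $S_1,\dots,S_Q$. By Lemma 5, a fixed subspace (9) captures each of them with probability at most $1/16$. It therefore captures at least half of them with probability at most $2^Q16^{-Q/2}=2^{-Q}$. By a union bound, we can fix the transversals so that every subspace (9) captures fewer than half of them. Set $\sigma_{pi}=1$ if $i\in S_p$, and $\sigma_{pi}=-1$ otherwise.

*The graph.* Form the pattern of Lemma 4. To realize it, take orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_D$, and put $\lambda^2=2\tau\sqrt s\le1/4$. To all copies of column $i$, and to all copies of row $p$, assign respectively

$$\sqrt{\tfrac12+\tau}\;\mathbf e_0+\lambda\mathbf e_i\qquad\text{and}\qquad-\sqrt{\tfrac12+\tau}\;\mathbf e_0+\frac\lambda{\sqrt s}\sum_{j\in S_p}\mathbf e_j .$$

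Their inner product is $-\frac12+\sigma_{pi}\tau$. Their squared lengths are at most $\frac34+\tau\le1-\tau$, and one additional coordinate for each cloud raises them to $1-\tau$. This is a $\tau$-realization.

Let $G$ be the graph given by Lemma 3. Its maximum degree is $O(q)$, which is at most $\Delta$ for large $\Delta_0$. It has $O(D^8\log D)$ vertices, which is at most $D^9\le(\Delta/\epsilon)^9$.

*No solution of rank $d$.* Suppose that $G$ has an $\epsilon$-optimal solution in $\mathbf R^d$. Lemmas 3 and 4 give vectors $\mathbf a_p,\mathbf b_i$ in the unit ball of $\mathbf R^d$ that satisfy (6). Round each $\mathbf b_i$ to a nearest net point $\widetilde{\mathbf b}_i$, and define

$$z_{pi}=\frac{\langle\mathbf a_p,\widetilde{\mathbf b}_i\rangle+\frac12+\tau}{2\tau}.$$

The vectors $(z_{pi})_i$ all lie in one subspace (9). For small $\gamma$, (6) and (8) give

$$|z_{pi}-\mathbf 1_{S_p}(i)|\le\frac1{32}+C\sqrt{\epsilon/\tau}+\frac{\xi_{pi}}{2\tau}\le\frac1{16}+\frac{\xi_{pi}}{2\tau}.$$

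By Markov's inequality and (8), at least half of the rows $p$ satisfy

$$\sum_i\Big(\frac{\xi_{pi}}{2\tau}\Big)^2\le\frac{C\epsilon D}{q\tau^2}\le\frac s{256},$$

again for small $\gamma$. The subspace captures $S_p$ for each of these rows, contradicting the choice of the transversals. ■

**Corollary 1** *Let $0<\epsilon\le\epsilon_0$, $\Delta\ge\Delta_0$ and $n\ge(\Delta/\epsilon)^9$. If $\Delta\le1/\epsilon$ or $n\le(2+\epsilon\Delta)^{1/\epsilon}$, then*

$$r(n,\Delta,\epsilon)=\Theta\big(\epsilon^{-2}\log(1+\epsilon\Delta)\big).$$

**Proof:** Theorem 3 gives the lower bound. If $\epsilon\Delta\le1$, the right-hand side is $\Theta(\Delta/\epsilon)$, and Theorem 1 applies. Otherwise, $\epsilon^{-1}\log n\le2\epsilon^{-2}\log(1+\epsilon\Delta)$, and Theorem 2 applies. ■

Preserving the edge inner products of an optimal solution to within $\epsilon$ produces an $\epsilon$-optimal solution. Under the hypotheses of Corollary 1, the same formula therefore gives the worst-case dimension needed to preserve inner products of unit vectors along the edges of a graph. We do not know whether the formula remains valid when $\Delta>1/\epsilon$ and $n$ is arbitrarily large.

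## 8 Methods with low-rank iterates

Say that a feasible solution of (1) is *assembled from $T$ iterates of rank $\rho$* if it has the form

$$\mathbf X=\mathbf D\Big(\sum_{t=1}^T\mathbf Y_t\Big)\mathbf D+\mathbf D',$$

where each $\mathbf Y_t\succeq\mathbf 0$ has rank at most $\rho$, the matrix $\mathbf D$ is diagonal, and $\mathbf D'$ is diagonal and nonnegative. This form allows weighted averaging, a diagonal starting point, and a final rescaling to restore feasibility. It places no restriction on how the iterates are computed.

**Corollary 2** *For sufficiently small $\epsilon$ and every $n\ge\epsilon^{-27}$, there is a graph with at most $n$ vertices and vector chromatic number 3 on which every $\epsilon$-optimal solution assembled from $T$ iterates of rank $\rho$ satisfies*

$$\rho T=\Omega(\epsilon^{-2}\log n).$$

**Proof:** Apply Theorem 3 with $\Delta=\lfloor\epsilon n^{1/9}\rfloor$. Then $\Delta\ge\Delta_0$ and $1+\epsilon\Delta\ge\epsilon^2n^{1/9}\ge n^{1/27}$. Deleting $\mathbf D'$ preserves feasibility and the objective value, and leaves a matrix of rank at most $\rho T$. ■

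The case $T=1$ shows that the Johnson–Lindenstrauss bound is optimal for vector colorings in this range. The case $\rho=1$ shows that a method adding one eigenvector per iteration needs $\Omega(\epsilon^{-2}\log n)$ iterations.

The algorithm of [10] is consistent with the corollary, because it uses full matrix exponentials. A variant that averages $\epsilon^{-1}\log^{O(1)}n$ sketched exponentials must, in the worst case, use sketches of rank at least $\epsilon^{-1}/\log^{O(1)}n$. The corollary does not limit algorithms that return only the optimal value or an implicit description of a high-rank solution.

## A Details of the width estimate

We prove Lemma 1. The set in question lies in a ball of radius $\sqrt\epsilon$ in a subspace of dimension at most $m$. Its width is therefore at most $\sqrt{\epsilon m}$, which suffices when $\epsilon m\le1$.

For $\epsilon m>1$ we use Maurey's sampling argument. Put $k=\lceil1/\epsilon\rceil$, and let $A$ be the set of nonzero averages of $k$ vectors chosen with repetition from $\pm\mathbf w_1,\dots,\pm\mathbf w_m$. We may assume that $A$ is nonempty. Then

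$$|A|\le\binom{2m+k}k\le\big(e(1+2\epsilon m)\big)^k .$$

Let $M(\mathbf g)=\max_{\mathbf a\in A}|\langle\mathbf g,\mathbf a\rangle|/\|\mathbf a\|$. As a maximum of $2|A|$ standard Gaussian variables, it satisfies $\mathbf EM(\mathbf g)\le\sqrt{2\log(2|A|)}$.

Fix $\mathbf y\in K$ with $\|\mathbf y\|^2\le\epsilon$. There is a distribution on the vectors $\pm\mathbf w_j$ with mean $\mathbf y$. The average $\mathbf a$ of $k$ independent samples from it satisfies $\mathbf E\,\mathbf a=\mathbf y$ and $\mathbf E\|\mathbf a\|^2\le\|\mathbf y\|^2+1/k\le2\epsilon$. Hence, for every $\mathbf g$,

$$\langle\mathbf g,\mathbf y\rangle=\mathbf E_{\mathbf a}\langle\mathbf g,\mathbf a\rangle\le M(\mathbf g)\,\mathbf E\|\mathbf a\|\le\sqrt{2\epsilon}\,M(\mathbf g).$$

Maximizing over $\mathbf y$ and taking the expectation over $\mathbf g$ bounds the width by $2\sqrt{\epsilon\log(2|A|)}=O(\sqrt{\log(1+\epsilon m)})$. ■
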